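# On the Quantum Query Complexity of Monotone Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a product distribution, every monotone Boolean function is close to a polynomial of degree $O(\sqrt n)$ [Bshouty and Tamon 1996]. We ask how many queries this saves a quantum algorithm that must evaluate the function on a random input. Let $\sigma_1,\dots,\sigma_n$ be the standard deviations of the input bits. The main result is that, for every constant-bounded product distribution, every fixed $\delta>0$ and every error $n^{-1/2+\delta}\le\epsilon\le 1/2-\delta$, the hardest monotone function requires

$$\sum_{i=1}^n\sigma_i-\Theta\big(n^{3/4}\sqrt{\epsilon\log n}\big)$$

queries. The first term is, to leading order, the cost of recovering the whole input. There are two further consequences.

—Under the uniform distribution, the hardest monotone DNF with $S$ terms requires $n/2-\Theta(n\sqrt{\log n/\log S})$ queries, for $S$ between a fixed polynomial and $2^{\sqrt n}$.

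—For some monotone DNF of polynomial size, 99% of the queries needed to recover the input give an advantage of only $O(\log n/\sqrt n)$ over guessing.

**Categories and Subject Descriptors:** F.1.2 [Computation by Abstract Devices]: Modes of Computation; G.3 [Mathematics of Computing]: Probability and Statistics

**General Terms:** Algorithms, Theory

**Additional Key Words and Phrases:** Approximation, Fourier transform, monotone functions, product distributions, quantum queries

## 1. Introduction

Low-degree polynomials connect harmonic analysis on the cube with quantum computation. The acceptance probability of a $t$-query quantum algorithm is a polynomial of degree at most $2t$ [Beals et al. 2001], and a low-degree approximation often signals a fast algorithm. Bshouty and Tamon [1996] proved that, under a product distribution, every monotone function has a mean square approximation of degree $O(\sqrt n/\epsilon)$. For majority there is a corresponding algorithm: Ambainis and de Wolf [2001] showed that $\tilde O(\sqrt n)$ queries suffice on average under the uniform distribution.

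We ask how much of this speedup is shared by *all* monotone functions. The benchmark is the algorithm of van Dam [1998], which recovers the entire input with $n/2+O(\sqrt n)$ queries. Ambainis, Bačkurs, Smotrovs, and de Wolf [2013] proved that almost all Boolean functions need $n/2-o(n)$ queries. The spectrum of a random function, however, lies near degree $n/2$, far from that of any monotone function.

Our main result determines both the leading term and the order of the saving. For the uniform distribution and any constant error $0<\epsilon<1/2$, it says the following.

—Every monotone function can be approximated with $n/2-\Omega(n^{3/4}\sqrt{\log n})$ quantum queries.

—Some monotone function requires $n/2-O(n^{3/4}\sqrt{\log n})$ quantum queries.

For other constant-bounded product distributions, $n/2$ is replaced by $\sum_i\sigma_i$. The algorithm uses monotonicity only through the spectral bound of Bshouty and Tamon. Up to a constant factor, that bound therefore accounts for everything monotonicity saves.

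The hard functions are random monotone DNFs of the kind used by Talagrand [1996] and by Blum, Burch, and Langford [1998]. We show that, below the query threshold, no algorithm predicts such a formula noticeably better than the Hamming weight of the input does. This also gives a tight tradeoff between the size of a DNF and its query complexity. For comparison, Beame and Machmouchi [2012] proved a lower bound of $\Omega(n/\log n)$ for a function in $AC^0$, and Sherstov [2022] proved $\Omega(n^{1-\delta})$ for polynomial-size monotone DNFs. Those are worst-case bounds. Their functions are explicit, and ours are not.

Several ideas come from earlier work. Restricting a random matrix to the space of low-degree amplitudes is due to Ambainis et al. [2013]. That step alone fails here, since the indicator of a single term already has low degree. We combine it with a commutator estimate in the style of the adversary method [Høyer et al. 2007], applied to operators built by Richardson extrapolation. Our algorithm extends van Dam's approximate interrogation to biased bits, counting query weights as in Belovs and Yolcu [2023]. It then pays once for an expensive state and reuses it through cheap reflections, as in quantum walk search [Magniez et al. 2011].

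Section 2 defines the model and Section 3 collects standard facts. Section 4 contains the spectral lemmas. Section 5 gives the algorithm, the lower bound, and the main theorem. Section 6 treats DNFs of bounded size and weak approximation.

## 2. The Query Model

An algorithm works in a finite-dimensional Hilbert space $H=H_0\oplus H_1\oplus\dots\oplus H_n$. On input $x\in\{0,1\}^n$, a *query* fixes $H_0$ and multiplies $H_i$ by $(-1)^{x_i}$. Up to a change of basis, this is the usual query that adds $x_i$ to a target bit. A $t$-query algorithm starts from a fixed unit vector and alternates $t$ queries with unitaries independent of $x$. It then measures a fixed projection $\Pi$. We write $p(x)$ for its acceptance probability.

For $f:\{0,1\}^n\to\{0,1\}$ and a distribution $D$, let $Q_{D,\epsilon}(f)$ be the least $t$ for which some $t$-query algorithm outputs $f(x)$ with probability at least $1-\epsilon$. The probability is over $x\sim D$ and the measurement. The algorithm may depend on $f$ and $D$, and only queries are counted.

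## 3. Preliminaries

Throughout, $n$ is sufficiently large, $\log$ is to base 2, and $|x|$ is the Hamming weight. The distribution $D$ is a product distribution with $\Pr[x_i=1]=\mu_i$. Put

$$\sigma_i=\sqrt{\mu_i(1-\mu_i)},\qquad \Sigma_D=\sum_{i=1}^n\sigma_i\le n/2 .$$

We call $D$ *$c$-bounded* if every $\mu_i$ lies in $[c,1-c]$, in which case $\Sigma_D\ge cn$. Implied constants may depend on the fixed positive numbers $c$ and $\delta$.

The functions $\phi_a(x)=\prod_{a_i=1}(x_i-\mu_i)/\sigma_i$ form an orthonormal basis under $D$. For Boolean $f$ we write $F=2f-1=\sum_a\tilde F(a)\phi_a$ and

$$s(f)=\sum_a|a|\,\tilde F(a)^2 .$$

Under the uniform distribution, $s(f)$ is the average sensitivity. Let $I_{D,i}(f)$ be the probability that flipping $x_i$ changes $f$. Lemmas 4.1 and 4.5 of Bshouty and Tamon [1996] give $s(f)=\sum_i4\sigma_i^2I_{D,i}(f)$ and, for monotone $f$, $|\tilde F(e_i)|=2\sigma_iI_{D,i}(f)$. By Cauchy–Schwarz and Parseval,

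$$s(f)\le\sqrt n\qquad\text{for every monotone } f. \tag{1}$$

We need two concentration bounds.

**THEOREM 3.1 (CHERNOFF–HOEFFDING BOUNDS).** *A sum of $n$ independent bits exceeds its mean by more than $\sqrt{5n\ln n}$ with probability at most $n^{-10}$. If its mean is at most $w$, it exceeds $8w$ with probability at most $e^{-8w}$.*

**THEOREM 3.2 [TROPP 2011].** *Let $W_1,\dots,W_M$ be an adapted sequence of positive semidefinite $N\times N$ matrices, and let $E_{j-1}$ denote expectation given the past. Suppose that $\|W_j\|\le R$ and $\|\sum_jE_{j-1}W_j\|\le m$ always. Then, for $\xi>0$,*

$$\Pr\Big[\big\|\textstyle\sum_j(W_j-E_{j-1}W_j)\big\|\ge\xi\Big]\le2N\exp\Big(-\dfrac{\xi^2}{2R(m+\xi)}\Big).$$

This is the matrix Freedman inequality, with the variance bounded using $W_j^2\preceq RW_j$. We also use two standard quantum subroutines.

*Fact 1 (Search [Grover 1996]).* The OR of $n$ bits can be computed on every input with error at most $\eta$ using $O(\sqrt n\log(1/\eta))$ queries.

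*Fact 2 (Phase Estimation; see Brassard et al. [2002]).* Given one eigenvector of a unitary $W$, its eigenphase can be estimated to within $\alpha$ modulo $2\pi$, with failure probability at most $\eta$, using $O(\alpha^{-1}\log(1/\eta))$ controlled applications of $W$. On a superposition of orthogonal eigenvectors, the output distribution is the corresponding mixture.

## 4. Spectral Lemmas

The first lemma serves the algorithm. It reads $f(x)$ off an average over damaged copies of $x$.

**LEMMA 4.1.** *Let $D$ be $c$-bounded, let $f$ be Boolean, let $d\ge1$ be an integer, and let $0\le\gamma\le1/2$. Put $\Lambda=\exp(2\gamma^2d/c)$. Obtain $y$ from $x$ by changing each 1 to 0 independently with probability $\gamma^2$. There is a function $h:\{0,1\}^n\to[0,1]$ such that*

$$F(x)\Big(E[h(y)\mid x]-\frac12\Big)\ge\frac1{128\Lambda} \tag{2}$$

*with probability at least $1-5s(f)/d$ over $x\sim D$.*

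PROOF. Put $\rho=1-\gamma^2$ and

$$g(y)=\sum_{|a|\le d}\tilde F(a)\prod_{a_i=1}\frac{y_i/\rho-\mu_i}{\sigma_i}.$$

Since $E[y_i/\rho\mid x]=x_i$, the conditional mean $E[g\mid x]$ is the truncation $F^{\le d}(x)=\sum_{|a|\le d}\tilde F(a)\phi_a(x)$. When $x\sim D$, the factors $(y_i/\rho-\mu_i)/\sigma_i$ are independent. They have mean zero and variance

$$1+\frac{1-\rho}{\rho(1-\mu_i)}\le1+\frac{2\gamma^2}{c}\le\Lambda^{1/d}.$$

By orthogonality and the convexity of $z\mapsto\Lambda^z$,

$$E_D[\operatorname{Var}(g\mid x)]\le\sum_{|a|\le d}\tilde F(a)^2\big(\Lambda^{|a|/d}-1\big)\le\frac{\Lambda s(f)}d .$$

Also $E_D[(F-F^{\le d})^2]\le s(f)/d$. By Markov's inequality, with probability at least $1-5s(f)/d$ we have both $|F(x)-F^{\le d}(x)|\le1/2$ and $\operatorname{Var}(g\mid x)\le\Lambda$.

For such $x$ we have $E[g^2\mid x]\le\Lambda+9/4\le4\Lambda$. Let $g'=g$ where $|g|\le16\Lambda$, and $g'=0$ elsewhere. Then $|E[g-g'\mid x]|\le1/4$, so $F(x)E[g'\mid x]\ge1/4$. Take $h=1/2+g'/(32\Lambda)$. □

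The remaining lemmas serve the lower bound. Here we use the *unweighted* norm $\|\psi\|^2=\sum_x|\psi(x)|^2$ and the characters $\chi_a(x)=(-1)^{a\cdot x}$, whatever $D$ may be. A function has degree at most $k$ if it is a combination of the $\chi_a$ with $|a|\le k$. The next lemma explains why $\Sigma_D$ appears.

**LEMMA 4.2.** *For every product distribution $D$ there is a real function $u$ of degree at most $n/2-\Sigma_D+\sqrt{5n\ln n}$ such that $\|u\|\le1$ and $\|u-\sqrt D\|\le n^{-5}$.*

PROOF. Expand $\sqrt D$ in the orthonormal basis $2^{-n/2}\chi_a$. The squared coefficients form a product distribution on $a$, with

$$\Pr[a_i=1]=\tfrac12\big(\sqrt{1-\mu_i}-\sqrt{\mu_i}\big)^2=\tfrac12-\sigma_i .$$

Truncate at the stated degree and apply Theorem 3.1. □

Let $(X_i\psi)(x)=\psi(x\oplus e_i)$ and $(Z_i\psi)(x)=(-1)^{x_i}\psi(x)$. Write $[A,B]=AB-BA$.

*Definition 4.3 (Random Terms).* Fix $0<q\le1/2$ and an integer $M\ge1$. A *random term* is a set $T\subseteq[n]$ containing each index independently with probability $q$. Write $T(x)=\prod_{i\in T}x_i$ and

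$$r(x)=\Pr_T[T(x)=1]=(1-q)^{n-|x|},\qquad \Gamma=\{x: Mr(x)\le n\}.$$

Let $J_T$ be the operator of multiplication by $\mathbf 1_\Gamma(x)\,T(x)$. Put

$$w=qn,\qquad L=\lceil4\log n\rceil,\qquad \Delta=2^{12}\,n\sqrt{L/w}.$$

A function is *low* if its degree is at most $(n-\Delta)/2$.

For the rest of this section we assume $\Delta\le n$, that is, $w\ge2^{24}L$. The definition of $\Gamma$ gives, for every $\psi$,

$$M\,E_T\|J_T\psi\|^2\le n\|\psi\|^2. \tag{3}$$

**LEMMA 4.4.** *For $0<\tau\le1/4$ let $S_{T,\tau}=J_T\prod_{i\in T}(I-\tau X_i)$. For every low $\psi$ and every $i$, both $M\,E_T\|S_{T,\tau}\psi\|^2$ and $M\,E_T\|[S_{T,\tau},Z_i]\psi\|^2$ are at most*

$$n\exp(w\tau^2-q\tau\Delta)\,\|\psi\|^2 .$$

PROOF. Since $Mr(x)\le n$ on $\Gamma$,

$$M\,E_T\|S_{T,\tau}\psi\|^2\le n\sum_xE_T\Big[\,\big|\big(\textstyle\prod_{i\in T}(I-\tau X_i)\psi\big)(x)\big|^2\ \Big|\ T(x)=1\Big].$$

Given $T(x)=1$, each index with $x_i=1$ belongs to $T$ independently with probability $q$. The quantity inside the absolute value is the inner product of $\psi$ with a tensor product of $n$ vectors. The $i$th vector is $|0\rangle$ if $x_i=0$, is $|1\rangle$ if $x_i=1$ and $i\notin T$, and is $|1\rangle-\tau|0\rangle$ if $i\in T$. Hence the right side equals $n\langle\psi,G^{\otimes n}\psi\rangle$, where

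$$G=|0\rangle\langle0|+(1-q)|1\rangle\langle1|+q\big(|1\rangle-\tau|0\rangle\big)\big(\langle1|-\tau\langle0|\big)=I-q\tau X+q\tau^2|0\rangle\langle0|$$

and $X$ is the one-bit flip.

Put $G_1=(1+q\tau^2)I-q\tau X$. Since $0\preceq G\preceq G_1$, we have $G^{\otimes n}\preceq G_1^{\otimes n}$. The character $\chi_a$ is an eigenvector of $G_1^{\otimes n}$ with eigenvalue

$$(1+q\tau^2-q\tau)^{n-|a|}(1+q\tau^2+q\tau)^{|a|}\le\exp\big(w\tau^2-q\tau(n-2|a|)\big).$$

A low function involves only characters with $n-2|a|\ge\Delta$. This proves the first bound.

The commutator with $Z_i$ vanishes if $i\notin T$. If $i\in T$, it replaces the factor $I-\tau X_i$ by $-2\tau X_iZ_i$. The same computation therefore applies with the $i$th copy of $G$ replaced by $4q\tau^2|0\rangle\langle0|$. This matrix is also at most $G_1$, because $4q\tau^2\le1/8$ and $G_1\succeq\frac78I$. □

We now split $J_T$ into two parts. One is small in operator norm for every $T$. The other is small on low functions, even after summing over $M$ terms.

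**LEMMA 4.5 (SPLITTING LEMMA).** *There are operators $A_T$ and $B_T$ with $J_T=A_T+B_T$ such that*

(i) *$\|A_T\|^2\le2n^{-12}$ for every $T$;*

(ii) *for every low $\psi$ and every $i$, both $M\,E_T\|B_T\psi\|^2$ and $M\,E_T\|[B_T,Z_i]\psi\|^2$ are at most $n^{-12}\|\psi\|^2$.*

PROOF. Put $\tau=2^{-8}\sqrt{L/w}\le2^{-20}$, and $\tau_l=l\tau/L$ for $L<l\le2L$. By Lagrange interpolation, every polynomial $P$ of degree less than $L$ satisfies $P(0)=\sum_lm_lP(\tau_l)$, where

$$m_l=\prod_{L<k\le2L,\ k\ne l}\frac k{k-l},\qquad |m_l|=\frac Ll\binom{2L}L\binom{L-1}{2L-l}.$$

In particular $\sum_l|m_l|\le8^L$. Define

$$B_T=\sum_lm_lS_{T,\tau_l}\quad\text{if }|T|\le8w,\qquad B_T=J_T\quad\text{otherwise},$$

and let $A_T=J_T-B_T$.

For (i) we may assume $|T|\le8w$. Expanding the products gives

$$B_T=J_T\sum_{U\subseteq T}b_{|U|}\prod_{i\in U}X_i,\qquad b_j=\sum_lm_l(-\tau_l)^j .$$

Here $b_0=1$, $b_j=0$ for $0<j<L$, and $|b_j|\le8^L(2\tau)^j$. So $A_T$ is minus the part of this sum with $|U|\ge L$. The points $x\oplus\mathbf 1_U$, for $T(x)=1$ and $U\subseteq T$, cover the cube exactly once. Applying Cauchy–Schwarz at each $x$, and then $\binom{|T|}j\le(8ew/j)^j$, we get

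$$\|A_T\|^2\le\sum_{j\ge L}\binom{|T|}jb_j^2\le64^L\sum_{j\ge L}\Big(\frac{32e\,w\tau^2}L\Big)^j\le64^L\sum_{j\ge L}2^{-9j}\le2\cdot8^{-L}\le2n^{-12}.$$

For (ii), note that $w\tau_l^2\le L$ and $q\tau_l\Delta\ge q\tau\Delta=16L$. By Lemma 4.4 and the triangle inequality, the terms with $|T|\le8w$ contribute at most

$$64^Lne^{-15L}\|\psi\|^2\le ne^{-10L}\|\psi\|^2$$

to either quantity. Longer terms contribute nothing to the commutator. They contribute at most $ne^{-8w}\|\psi\|^2$ to the first quantity, because $\Pr[\,|T|>8w\mid T(x)=1]\le e^{-8w}$ and $Mr(x)\le n$ on $\Gamma$. Finally, $ne^{-10L}+ne^{-8w}\le n^{-12}$. □

## 5. Approximating Monotone Boolean Functions

**THEOREM 5.1 (MAIN THEOREM).** *Fix $c,\delta>0$. For every $c$-bounded product distribution $D$ and every $\epsilon$ with $n^{-1/2+\delta}\le\epsilon\le1/2-\delta$,*

$$\max_{f\ \mathrm{monotone}}Q_{D,\epsilon}(f)=\Sigma_D-\Theta\big(n^{3/4}\sqrt{\epsilon\log n}\big).$$

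*The implied constants are positive and depend only on $c$ and $\delta$.*

We give the algorithm first and the lower bound second.

### 5.1. An Algorithm

Let $D$ be $c$-bounded, let $0\le\gamma\le1/2$, and put $\theta=\arccos\gamma$. Write $\operatorname{Rot}(\alpha)$ for the real rotation of a qubit by the angle $\alpha$. Define

$$V_x=\bigotimes_{i=1}^n\operatorname{Rot}(x_i\theta),\qquad \Psi_x=V_x|0^n\rangle .$$

Measuring $\Psi_x$ produces the string $y$ of Lemma 4.1. We can afford only one copy of this state, but reflecting about it is cheap.

**LEMMA 5.1.1.** *With $(1-\gamma)\Sigma_D+O(\sqrt n\log^{3/2}n)$ queries one can prepare a state $\Psi'_x$ such that $(E_D\|\Psi'_x-\Psi_x\|^2)^{1/2}\le n^{-4}$.*

PROOF. Put

$$\eta_i=\frac{\sqrt{1-\mu_i}-\sqrt{\mu_i}}{\sqrt{1-\mu_i}+\sqrt{\mu_i}} .$$

Since $D$ is $c$-bounded, there is a positive integer $K=O(\log n)$ with $|\eta_i|^K\le n^{-6}$ for all $i$. Define angles in $[-\pi/2,\pi/2]$ by

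$$\theta_{i,K}=\theta,\qquad \tan(\theta_{i,k-1}/2)=\eta_i\tan(\theta_{i,k}/2).$$

We first describe an ideal procedure whose state after round $k$ is $\bigotimes_i\operatorname{Rot}(x_i\theta_{i,k})|0\rangle$. Its initial state is within $2n^{-5}$ of $|0^n\rangle$.

Consider qubit $i$ in round $k$, and drop the index $i$. Let $\alpha=(\theta_k-\theta_{k-1})/2$ and $\beta=(\theta_k+\theta_{k-1})/2$. Apply $\operatorname{Rot}(\alpha)$, then $Z^{1-x}$ with $Z=\operatorname{diag}(1,-1)$, and then $\operatorname{Rot}(\alpha)$ again. The angle of the qubit changes as required:

$$0\to\alpha\to-\alpha\to0\quad(x=0),\qquad \theta_{k-1}\to\beta\to\beta\to\theta_k\quad(x=1).$$

With $\kappa=\sin(\theta_k/2)\cos(\theta_{k-1}/2)$ we have $\sin\alpha=(1-\eta)\kappa$ and $\sin\beta=(1+\eta)\kappa$. By the choice of $\eta$, it follows that $\sqrt{1-\mu}\,\sin\alpha=\sqrt\mu\,\sin\beta$. If the input is drawn from $D$ and the qubit is measured just before the phase gate, the outcome is therefore 1 with probability

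$$(1-\mu)\sin^2\alpha+\mu\sin^2\beta=2\sigma\sin\alpha\sin\beta=\sigma(\cos\theta_{k-1}-\cos\theta_k).$$

These outcomes are independent for different qubits.

The only part of round $k$ that depends on the input is the map $|z\rangle\mapsto(-1)^{x\cdot z}|z\rangle$. Replace it by the unitary that applies the phases of only the first $t_k$ ones of $z$, where

$$t_k=\Big\lceil\sum_i\sigma_i(\cos\theta_{i,k-1}-\cos\theta_{i,k})+\sqrt{5n\ln n}\,\Big\rceil .$$

This costs $t_k$ queries. By Theorem 3.1, its root mean square error on the ideal state is at most $2n^{-5}$. Errors add under composition of unitaries, so starting from $|0^n\rangle$ the final error is at most $2(K+1)n^{-5}\le n^{-4}$. The sum of the $t_k$ telescopes to at most $(1-\gamma)\Sigma_D+O(\sqrt n\log^{3/2}n)$. □

For $\gamma=0$ we have $\Psi_x=|x\rangle$. Thus the whole input can be recovered with $\Sigma_D+\tilde O(\sqrt n)$ queries.

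**LEMMA 5.1.2.** *For every $x$, the reflection about $\Psi_x\otimes|0\rangle$ can be implemented with error $n^{-5}$ using $O(\sqrt n\log n)$ queries and fresh ancillas. The same holds for its controlled version.*

PROOF. Treat the last qubit as belonging to a dummy bit $x_{n+1}=0$. First consider the reflection of the register $|z\rangle$ about $|0^{n+1}\rangle$. Compute $\mathrm{OR}(z)$ coherently by Fact 1 with error $n^{-12}$, apply a sign, and uncompute. The circuit is block diagonal in $z$, so its error is at most $n^{-5}$ on every state of the register. It touches the register only through $O(\sqrt n\log n)$ gates of the form "given $i$, apply $Z$ to qubit $i$."

Now conjugate this circuit by $V_x$. The result approximates the desired reflection. Gates that do not touch the register are unchanged. Each remaining gate becomes "given $i$, apply $\operatorname{Rot}(x_i\theta)Z\operatorname{Rot}(-x_i\theta)$ to qubit $i$." This takes two queries, one to compute $x_i$ and one to erase it. For the controlled version, control the sign. □

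**THEOREM 5.1.3.** *Let $D$ be $c$-bounded, let $1/n\le\epsilon<1/2$, and let $\log n\le w\le n^{1-\delta}$. Every Boolean function with $s(f)\le\epsilon w$ satisfies*

$$Q_{D,\epsilon}(f)\le\Sigma_D-\Omega\big(n\sqrt{(\log n)/w}\big).$$

PROOF. Apply Lemma 4.1 with $d=\lceil16w\rceil$ and $\gamma^2=c\delta\ln n/(8d)$. Then $\gamma\le1/2$ and $\Lambda=n^{\delta/4}$, and (2) fails with probability at most $5\epsilon/16$.

Let $U$ be a unitary, independent of $x$, such that

$$U|y\rangle|0\rangle=|y\rangle\big(\sqrt{1-h(y)}\,|0\rangle+\sqrt{h(y)}\,|1\rangle\big).$$

Put $\Xi_x=U(\Psi_x\otimes|0\rangle)$ and write $E[h(y)\mid x]=\sin^2\omega$. We use amplitude estimation [Brassard et al. 2002]. Let $W$ apply $Z$ to the last qubit and then reflect about $\Xi_x$. The vector $\Xi_x$ is a combination of eigenvectors of $W$ with eigenphases $\pm2\omega$. When (2) holds,

$$-F(x)\cos2\omega\ge\frac1{64\Lambda}.$$

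An estimate of either phase to within $1/(100\Lambda)$ then determines $f(x)$. By Fact 2, one copy of $\Xi_x$ and $O(\Lambda\log n)$ applications of $W$ give such an estimate with failure probability at most $n^{-2}$.

Prepare the state by Lemma 5.1.1 and implement $W$ by Lemma 5.1.2. The total error probability is at most

$$5\epsilon/16+n^{-2}+O(n^{-4})+O(n^{-5}\Lambda\log n)\le\epsilon .$$

The number of queries is $\Sigma_D-\gamma\Sigma_D+O(n^{1/2+\delta/4}\log^2n)$. The saving $\gamma\Sigma_D$ is $\Omega(n\sqrt{(\log n)/w})$. This is $\Omega(n^{1/2+\delta/2})$, so it absorbs the last term. □

### 5.2. Lower Bounds

We return to the notation of Definition 4.3. Let $T_1,\dots,T_M$ be independent random terms and put

$$f=T_1\vee\dots\vee T_M,\qquad \bar f(x)=E[f(x)]=1-(1-r(x))^M .$$

The function $\bar f$ depends only on $|x|$. In the next theorem the algorithm is chosen *after* the terms, and $D$ need not be constant bounded.

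**THEOREM 5.2.1.** *Let $D$ be any product distribution, let $0<q\le1/2$, and let $M\ge1$. With probability $1-O(n^{-2})$ over the terms, the acceptance probability $p$ of every algorithm with at most $\Sigma_D-\Delta$ queries satisfies*

$$\big|E_D[(f-\bar f)\,p]\big|\le n^{-3}.$$

PROOF. We may assume $\Delta\le n$, since otherwise there is no such algorithm. Revealing the terms one at a time gives the telescoping identity

$$f-\bar f=\sum_{j=1}^M\lambda_j\,(T_j-r),\qquad \lambda_j=(1-r)^{M-j}\prod_{k<j}(1-T_k). \tag{4}$$

The function $\lambda_j$ takes values in $[0,1]$ and depends only on $T_1,\dots,T_{j-1}$. For $Y\in\{J,A\}$ define

$$N_Y(\psi)^2=\sum_j\big\|\sqrt{\lambda_j}\,Y_{T_j}\psi\big\|^2,\qquad \bar N_Y(\psi)^2=\sum_jE_T\big\|\sqrt{\lambda_j}\,Y_T\psi\big\|^2,$$

where $T$ is a fresh random term. Also define

$$\Phi(\psi)^2=\sum_j\|B_{T_j}\psi\|^2 .$$

Let $u$ be the function of Lemma 4.2. Since $\Delta\ge2\sqrt{5n\ln n}$, the product of $u$ with any function of degree at most $\Sigma_D-\Delta$ is low.

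*Step 1: four likely events.* With probability $1-O(n^{-2})$, all of the following hold.

(a) $\sum_j\|[B_{T_j},Z_i]\psi\|^2\le2n^{-10}\|\psi\|^2$ for all $i$ and all low $\psi$.

(b) $|N_A(\psi)^2-\bar N_A(\psi)^2|\le n^{-4}\|\psi\|^2$ for all low $\psi$.

(c) $\Phi(u)\le n^{-5}$.

(d) $f=1$ outside $\Gamma$.

For (a) and (b), regard the $j$th summand as a quadratic form $W_j$ on the space of low functions. This space has dimension at most $2^n$.

In (a), $[B_T,Z_i]=-[A_T,Z_i]$ has squared norm at most $8n^{-12}$. By Lemma 4.5(ii), Theorem 3.2 applies with $R=8n^{-12}$, $m=n^{-12}$ and $\xi=n^{-10}$. For each $i$, the failure probability is at most $2^{n+1}e^{-n^2/32}$.

In (b), the conditional means of the summands of $N_A^2$ add up to $\bar N_A^2$. By (3) and Lemma 4.5(ii), $\bar N_A(\psi)^2\le M\,E_T\|A_T\psi\|^2\le4n\|\psi\|^2$. So we may take $R=2n^{-12}$, $m=4n$ and $\xi=n^{-4}$. The failure probability is at most $2^{n+1}e^{-n^3/20}$.

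By Lemma 4.5(ii) and Markov's inequality, (c) fails with probability at most $n^{-2}$. Outside $\Gamma$ we have $(1-r(x))^M\le e^{-n}$, so (d) fails with probability at most $2^ne^{-n}$.

Fix terms satisfying (a)–(d). All our operators act on $H$-valued functions one coordinate at a time. The quadratic inequalities above extend to such functions by summing over coordinates.

*Step 2: a query barely increases $\Phi$.* Consider an algorithm with $t\le\Sigma_D-\Delta$ queries. Let $v_k(x)$ be its state after $k$ queries and the following unitary, and put $\psi_k(x)=u(x)v_k(x)$. A query raises the degree by at most one, so every $\psi_k$ is low. Also $\|\psi_k\|\le1$, and $\Phi(\psi_0)\le n^{-5}$ by (c).

An operator on $H$ that is independent of $x$ commutes with every $B_T$. Hence the unitaries preserve $\Phi$, and $\Pi$ cannot increase it. Let $\mathcal O$ be the query operator, and let $\psi^{(i)}$ be the component in $H_i$ of a low function $\psi$. Then

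$$B_T\mathcal O\psi=\mathcal OB_T\psi+\sum_{i=1}^n[B_T,Z_i]\psi^{(i)} .$$

The operator $\mathcal O$ is unitary, and the $n$ summands take values in orthogonal subspaces. Thus (a) and the triangle inequality give

$$\Phi(\mathcal O\psi)\le\Phi(\psi)+\sqrt2\,n^{-5}\|\psi\| .$$

From now on let $\psi=\Pi\psi_t$. This function is low and has norm at most 1. Since $t\le n/2$,

$$\Phi(\psi)\le(1+\sqrt2\,t)\,n^{-5}\le n^{-4}.$$

*Step 3: replacing the terms by their average.* We have $\|\psi(x)\|^2=u(x)^2p(x)$. By (4),

$$\sum_{x\in\Gamma}u(x)^2p(x)\big(f(x)-\bar f(x)\big)=N_J(\psi)^2-\bar N_J(\psi)^2 . \tag{5}$$

Since $J_T-A_T=B_T$ and $0\le\lambda_j\le1$, Step 2 and Lemma 4.5(ii) give

$$|N_J(\psi)-N_A(\psi)|\le n^{-4},\qquad |\bar N_J(\psi)-\bar N_A(\psi)|\le n^{-6}.$$

By (3), $\bar N_J(\psi)\le\sqrt n$. Together with (b), this shows that all four of these quantities are at most $2\sqrt n$. Using (b) once more, the absolute value of (5) is at most

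$$n^{-4}+4\sqrt n\,(n^{-4}+n^{-6})=O(n^{-7/2}).$$

Replacing $u^2$ by $D$ changes the left side of (5) by at most $\sum_x|u(x)^2-D(x)|\le2n^{-5}$. Outside $\Gamma$ we have $|f-\bar f|\le e^{-n}$ by (d). The sum of these errors is less than $n^{-3}$. □

It remains to choose $M$ so that the Hamming weight is a poor predictor of $f$.

**COROLLARY 5.2.2.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $D$ be $c$-bounded, let $(2/c)\ln n\le w\le n/2$, and consider algorithms with at most $\Sigma_D-2^{12}n\sqrt{L/w}$ queries.*

(i) *There is a monotone DNF with at most $e^{2w}$ terms on which every such algorithm errs with probability at least $1/2-C_1w/\sqrt n$.*

(ii) *If $w\ge\sqrt n$, there is a monotone DNF on which every such algorithm errs with probability at least $c_1\sqrt n/w$.*

PROOF. Take $q=w/n$. For any $M$, choose terms for which Theorem 5.2.1 holds, and apply it to both $p$ and $1-p$. Every algorithm under consideration has error

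$$E_D[f(1-p)+(1-f)p]\ \ge\ E_D[\min(\bar f,1-\bar f)]-2n^{-3}. \tag{6}$$

Let $k$ be a real number within $\sqrt n$ of $E_D|x|$. Put $r_0=(1-q)^{n-k}$ and $M=\lceil(\ln2)/r_0\rceil$. Since $cn/2\le n-k\le n$ and $q\le-\ln(1-q)\le2q$, we have $e^{-2w}\le r_0\le1/n$. In particular $M\le e^{2w}$.

Write $\zeta(x)=q\,\big||x|-k\big|$. If $\zeta(x)\le1$, then $e^{-2\zeta(x)}\le r(x)/r_0\le e^{2\zeta(x)}$ and

$$1-\bar f(x)=2^{-(r(x)/r_0)(1+O(1/n))}.$$

It follows that $\min(\bar f,1-\bar f)\ge c_0$ wherever $\zeta\le1$, for an absolute constant $c_0>0$. It also follows that $|\bar f-1/2|=O(\zeta+1/n)$ everywhere, this being trivial where $\zeta>1$.

For (i), take $k=E_D|x|$. The variance of $|x|$ is at most $n/4$, so $E_D[\zeta]\le w/(2\sqrt n)$. Now apply (6).

For (ii), Chebyshev's inequality puts $|x|$ within $\sqrt n$ of its mean with probability at least $3/4$. Divide this range into $\lceil2q\sqrt n\rceil\le3q\sqrt n$ equal intervals, each of length at most $1/q$. One of them has probability at least $1/(4q\sqrt n)=\sqrt n/(4w)$. Let $k$ be its midpoint. By (6), the error is at least $c_0\sqrt n/(4w)-2n^{-3}\ge c_0\sqrt n/(8w)$. □

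### 5.3. Proof of the Main Theorem

By (1), Theorem 5.1.3 applies to every monotone function with $w=\sqrt n/\epsilon\le n^{1-\delta}$. This gives the upper bound.

For the lower bound, suppose first that $\epsilon\le c_1/2$. Corollary 5.2.2(ii) with $w=c_1\sqrt n/(2\epsilon)$ forces error at least $2\epsilon$. If $\epsilon>c_1/2$, Corollary 5.2.2(i) with $w=\delta\sqrt n/(2C_1)$ forces error at least $1/2-\delta/2>\epsilon$. In both cases $w=\Theta(\sqrt n/\epsilon)$, so

$$2^{12}n\sqrt{L/w}=O\big(n^{3/4}\sqrt{\epsilon\log n}\big).\qquad\square$$

## 6. Monotone DNF Formulas

Theorem 5.1.3 and Corollary 5.2.2 depend on $w$ in the same way. They therefore also give tight bounds for smaller formulas.

### 6.1. Strong Approximation

**THEOREM 6.1.1.** *Let $D$ be uniform. There is a constant $C$ such that, for $n^C\le S\le2^{\sqrt n}$, the maximum of $Q_{D,1/3}(f)$ over monotone DNFs with at most $S$ terms is*

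$$\frac n2-\Theta\Big(n\sqrt{\frac{\log n}{\log S}}\Big).$$

*The same holds for the maximum over all DNFs with at most $S$ terms.*

PROOF. A DNF with $S$ terms has average sensitivity $O(\log S)$ [Boppana 1997]. Theorem 5.1.3 with $w=\Theta(\log S)$ gives the upper bound.

For the lower bound, fix a constant $0<\kappa\le1/2$ with $C_1\kappa<1/6$, and put $C=4/\kappa$ and $w=\kappa\ln S$. Then $4\ln n\le w\le\kappa\sqrt n$ and $e^{2w}\le S$. Corollary 5.2.2(i) forces error greater than $1/3$. □

### 6.2. Weak Approximation

**THEOREM 6.2.1.** *Let $D$ be $c$-bounded and fix $0<\eta<1$. There is a monotone DNF with $n^{O(1/\eta^2)}$ terms on which every algorithm with at most $(1-\eta)\Sigma_D$ queries errs with probability at least*

$$\frac12-O\Big(\frac{\log n}{\eta^2\sqrt n}\Big).$$

PROOF. Apply Corollary 5.2.2(i) with $w=2^{24}L/(c\eta)^2$. Then $2^{12}n\sqrt{L/w}=c\eta n\le\eta\Sigma_D$. □

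*Remark 6.2.2.* Under the uniform distribution, the order $\log n/\sqrt n$ cannot be improved. O'Donnell and Wimmer [2013] proved that every monotone function agrees with a constant, a variable, or majority on a $1/2+\Omega(\log n/\sqrt n)$ fraction of inputs. The median of three runs of quantum counting, with $t\le n$ queries each, misses $|x|$ by more than $kn/t$ with probability $O(k^{-2})$ [Brassard et al. 2002]. Every Hamming weight has probability $O(1/\sqrt n)$, so this computes majority with error $O(\sqrt n/t)$. Taking $t=\lceil n/\sqrt{\log n}\rceil$ shows that $o(n)$ queries always achieve advantage $\Omega(\log n/\sqrt n)$.
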